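# A Short Proof, and a Necessary Correction, of the Halpern Convergence Theorem for Right Bregman Strongly Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zegeye and Shahzad stated that Halpern's iteration converges strongly for a finite family of right Bregman strongly nonexpansive mappings in a reflexive Banach space. We show that the statement is false as printed. Among the functions $f$ that it admits, it holds for all admissible mappings exactly when $\nabla f$ is weakly sequentially continuous. Our main result is a short, self-contained proof of convergence under a demiclosedness condition on the orbit. This condition is also necessary, so the proof covers every instance in which the printed conclusion is true. For right Bregman firmly nonexpansive mappings, the same proof works under the original hypotheses alone.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space with dual $E^*$, $C\subset E$ is nonempty, closed, and convex, and $\rightharpoonup$ denotes weak convergence. The *Bregman distance* of a differentiable convex function $f:E\to\mathbb R$ is
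$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0. \tag{1}$$
We say that $f$ satisfies **(H)** if it is convex and, on every nonempty bounded set $B\subset E$, it is

(i) *uniformly Fréchet differentiable*: $\sup_{x\in B}D(x+h,x)=o(\|h\|)$ as $h\to0$;

(ii) *totally convex*: $\nu(B,t):=\inf\{D(y,x):x\in B,\ \|y-x\|=t\}>0$ for all $t>0$.

We call $f$ *cofinite* if its Fenchel conjugate $f^*$ is finite everywhere. The gradient is *weakly sequentially continuous* if $z_k\rightharpoonup z$ implies $\nabla f(z_k)\rightharpoonup\nabla f(z)$.

For $S:C\to C$, let $F(S)$ be the set of fixed points. Let $\widehat F(S)\supset F(S)$ be the set of *asymptotic fixed points*, that is, of weak limits of sequences $\{z_k\}\subset C$ with $z_k-Sz_k\to0$. We call $S$

(i) *strongly nonexpansive at* $q\in E$ if
$$D(Sx,q)\le D(x,q)\qquad\forall x\in C \tag{2}$$
and, for all bounded sequences $\{z_k\}\subset C$,
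$$D(z_k,q)-D(Sz_k,q)\to0\quad\Longrightarrow\quad D(z_k,Sz_k)\to0; \tag{3}$$

(ii) *right Bregman strongly nonexpansive* [1, 2] if $\widehat F(S)\ne\emptyset$ and (i) holds at every $q\in\widehat F(S)$;

(iii) *right Bregman firmly nonexpansive* [1] if
$$\langle\nabla f(Sx)-\nabla f(Sy),(x-Sx)-(y-Sy)\rangle\ge0\qquad\forall x,y\in C. \tag{4}$$

Halpern's method [3] was adapted to left Bregman strongly nonexpansive mappings by Suantai et al. [4], and to strongly relatively nonexpansive sequences by Aoyama et al. [5]. For right Bregman strongly nonexpansive mappings $T_1,\dots,T_N:C\to C$, Zegeye and Shahzad [6] studied the scheme
$$u,x_1\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad T=T_N\circ\cdots\circ T_1, \tag{5}$$
where
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty. \tag{6}$$
Their main result [6, Theorem 11] assumes that $f$ is a cofinite Legendre function, bounded on bounded sets and satisfying (H), that $\widehat F(T_i)=F(T_i)$ for all $i$, and that $\mathcal F:=\bigcap_iF(T_i)\ne\emptyset$. It concludes that $\{x_n\}$ converges strongly to a point of $\mathcal F$.

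The argument in [6] transfers (5) to $E^*$ through the conjugate mapping $T^*=\nabla f\circ T\circ\nabla f^*$. It uses a composition theorem, a Bregman projection, Xu's lemma [7], and a division into two cases based on Maingé's lemma [8]. Such case divisions can be packaged as lemmas on real sequences, as was done by Saejung and Yotkaew [9] and He and Yang [10]; see also [11, Lemma 3.1]. It is natural to ask whether any of this machinery is needed.

Before answering, we must correct the statement: **Theorem 11 of [6] is false as printed, so it cannot be proved without a further assumption.** Its proof uses the equality $\widehat F(T^*)=F(T^*)$, which does not follow from the hypotheses. For $f$ satisfying (H), we prove the following.

- Theorem 4 gives strong convergence to a point of $\mathcal F$ under a condition on the orbit that is also necessary.
- Corollary 6 deduces the printed theorem when $\nabla f$ is weakly sequentially continuous, and also when the property of $T^*$ used in [6] is assumed.
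- Corollary 7 shows that, for cofinite $f$, the firmly nonexpansive case [6, Corollary 14] needs no correction.
- Theorem 8 gives a counterexample for every $f$ whose gradient is not weakly sequentially continuous.

The convergence proof uses only the two elementary lemmas proved in Section 2. It needs no conjugate mapping, projection, composition theorem, or lemma on real sequences, and it has no division into cases. The point is that, for each $\varepsilon>0$, the inequality
$$D(x_{n+1},p)\le(1-\alpha_n)D(x_n,p)+\alpha_n\varepsilon$$
holds for *all* large $n$ once $p$ is suitably chosen.

Several ingredients are borrowed. Examining only those indices at which the decrease of $D$ is small is the idea behind [8–10]. The telescoping argument for compositions is standard [2, 12]. Our condition on the orbit is modeled on the generalized asymptotic fixed points of Ibaraki and Takahashi [13], and is a dual form of condition (Z) in [5].

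## 2. Preliminaries

Expanding (1) gives the well-known three-point identity
$$D(x,z)=D(x,y)+D(y,z)+\langle\nabla f(y)-\nabla f(z),x-y\rangle. \tag{7}$$
Both lemmas below are standard (for the first, see [14, 15]). We include their proofs for completeness.

**Lemma 1.** *Let $f$ satisfy (H). Then*

(i) *$\nabla f$, $f$, and $D$ are bounded and uniformly continuous on bounded sets;*

(ii) *every set of the form $\{x:D(x,q)\le c\}$ is bounded;*

(iii) *if $\{z_k\}$ is bounded, then $D(y_k,z_k)\to0$ if and only if $y_k-z_k\to0$.*

*Proof.* Let $B$ be a ball and $\varepsilon>0$. Choose $\delta>0$ such that $D(x+h,x)\le\varepsilon\|h\|$ for $x\in B$ and $\|h\|\le2\delta$. If $x\in B$ and $\|y-x\|\le\delta=\|h\|$, then (7) gives
$$\langle\nabla f(y)-\nabla f(x),h\rangle\le D(y+h,x)\le2\varepsilon\delta.$$
Thus $\nabla f$ is uniformly continuous, and hence bounded, on balls. So $f$ is Lipschitz on balls, and (i) follows.

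Since $D(\cdot,x)$ is convex and vanishes at $x$, we have $D(y,x)\ge\nu(B,t)\|y-x\|/t$ whenever $x\in B$ and $\|y-x\|\ge t$. This gives (ii) and the "only if" part of (iii). The "if" part follows from (i). □

**Lemma 2.** *If $z=\alpha u+(1-\alpha)y$ with $\alpha\in[0,1]$, then for all $q\in E$,*
$$D(z,q)\le(1-\alpha)D(y,q)+\alpha\,[D(u,q)-D(u,z)].$$

*Proof.* The function $g=D(\cdot,q)-D(\cdot,z)$ is affine. Hence $D(z,q)=g(z)=(1-\alpha)g(y)+\alpha g(u)$, and $g(y)\le D(y,q)$. □

Given $T_1,\dots,T_N:C\to C$, put
$$S_0=I,\qquad S_i=T_i\circ S_{i-1},\qquad r(z)=\sum_{i=1}^N\|S_iz-S_{i-1}z\|.$$
Then $T=S_N$ and $\|Tz-z\|\le r(z)$. Moreover, $r(z)=0$ exactly when $z\in\mathcal F$.

**Definition 3.** A set $B\subset C$ has *property* (A) if every bounded sequence $\{z_k\}\subset B$ with $r(z_k)\to0$ has a subsequence along which $\nabla f(z_k)\rightharpoonup\nabla f(p)$ for some $p\in\mathcal F$.

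## 3. Main Results

**Theorem 4.** *Let $f$ satisfy (H), and let $T_1,\dots,T_N:C\to C$ be strongly nonexpansive at every point of $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$. Let $\{x_n\}$ be given by (5) and (6). Then $\{x_n\}$ converges strongly to a point of $\mathcal F$ if and only if the orbit $\{x_n:n\ge1\}$ has property (A).*

*Proof.* Assume that the orbit has property (A). By Lemma 2, for every $q\in E$,
$$D(x_{n+1},q)\le(1-\alpha_n)D(Tx_n,q)+\alpha_n[D(u,q)-D(u,x_{n+1})]. \tag{8}$$

*Step 1: boundedness.* Fix $q\in\mathcal F$. By (2), (8), and induction,
$$D(S_ix_n,q)\le D(x_n,q)\le\max\{D(u,q),D(x_1,q)\}.$$
So $\{S_ix_n\}_n$ is bounded for $0\le i\le N$, by Lemma 1(ii).

*Step 2: choice of the limit.* The bounded set $B=\{q,x_1,x_2,\dots\}$ has property (A). Put
$$m_k=\inf_{z\in B}\,[D(u,z)+k\,r(z)]\le D(u,q),$$
and choose $z_k\in B$ attaining this infimum to within $1/k$. Then $r(z_k)\to0$, so along a subsequence $\nabla f(z_k)\rightharpoonup\nabla f(p)$ with $p\in\mathcal F$. By (7),
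$$D(u,p)\le D(u,z_k)+\langle\nabla f(z_k)-\nabla f(p),u-p\rangle,$$
and therefore $D(u,p)\le\sup_km_k$. Since $m_k\le D(u,x_n)+k\,r(x_n)$ for all $k$ and $n$, every infinite set $J\subset\mathbb N$ satisfies
$$\lim_{n\in J}r(x_n)=0\quad\Longrightarrow\quad D(u,p)\le\liminf_{n\in J}D(u,x_n). \tag{9}$$

*Step 3: convergence.* Fix $\varepsilon>0$. We claim that, for all large $n$,
$$D(x_{n+1},p)\le(1-\alpha_n)D(x_n,p)+\alpha_n\varepsilon. \tag{10}$$
Suppose that (10) fails on an infinite set $J$. Comparison with (8) gives, for $n\in J$,
$$0\le(1-\alpha_n)[D(x_n,p)-D(Tx_n,p)]<\alpha_n[D(u,p)-D(u,x_{n+1})-\varepsilon]. \tag{11}$$
Hence $D(x_n,p)-D(Tx_n,p)\to0$ along $J$. This difference is the sum of the $N$ nonnegative terms $D(S_{i-1}x_n,p)-D(S_ix_n,p)$, so each term tends to $0$ along $J$. By (3) and Lemma 1(iii), $r(x_n)\to0$ along $J$. Consequently
$$\|x_{n+1}-x_n\|\le\alpha_n\|u-Tx_n\|+r(x_n)\to0\quad\text{along }J.$$
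Now (9) and Lemma 1(i) give $D(u,p)\le\liminf_{n\in J}D(u,x_{n+1})$. The right side of (11) is then negative for large $n\in J$, a contradiction.

By (10), for some $n_0$ and all $n\ge n_0$,
$$D(x_{n+1},p)\le\varepsilon+D(x_{n_0},p)\prod_{j=n_0}^n(1-\alpha_j).$$
The product tends to $0$ by (6), and $\varepsilon$ is arbitrary. Thus $D(x_n,p)\to0$, and $x_n\to p$ by Lemma 1(iii).

Conversely, let $x_n\to p\in\mathcal F$, and let $\{z_k\}$ be a sequence in the orbit with $r(z_k)\to0$. Either $z_k\to p$, or some value $z$ occurs infinitely often, in which case $r(z)=0$ and $z\in\mathcal F$. Since $\nabla f$ is continuous, (A) holds. □

*Remark 5.* The limit $p$ is the unique minimizer of $D(u,\cdot)$ on $\mathcal F$. Indeed, for $q\in\mathcal F$, (2) and (8) give
$$D(x_{n+1},q)-D(x_n,q)\le\alpha_n[D(u,q)-D(u,x_{n+1})-D(x_n,q)].$$
Because $\sum\alpha_n=\infty$, the bracket cannot have a negative limit. Hence $D(u,p)+D(p,q)\le D(u,q)$.

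We now obtain the corrected form of [6, Theorem 11].

**Corollary 6.** *Let $f$ satisfy (H). Let $T_1,\dots,T_N:C\to C$ be right Bregman strongly nonexpansive, with $\widehat F(T_i)=F(T_i)$ for all $i$ and $\mathcal F\ne\emptyset$. Assume one of the following:*

(i) *$\nabla f$ is weakly sequentially continuous;*

(ii) *whenever $\{z_k\}\subset C$ is bounded and $\nabla f(z_k)-\nabla f(Tz_k)\to0$, all weak cluster points of $\{\nabla f(z_k)\}$ lie in $\nabla f(\mathcal F)$.*

*Then the sequence given by (5) and (6) converges strongly to the minimizer of $D(u,\cdot)$ on $\mathcal F$.*

*Proof.* It suffices to show that $C$ has property (A). Let $\{z_k\}\subset C$ be bounded with $r(z_k)\to0$.

Under (i), pass to a subsequence with $z_k\rightharpoonup p$. For each $i$, we have $S_{i-1}z_k\rightharpoonup p$ and $S_{i-1}z_k-T_iS_{i-1}z_k\to0$. So $p\in\widehat F(T_i)=F(T_i)$, and $\nabla f(z_k)\rightharpoonup\nabla f(p)$.

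Under (ii), Lemma 1(i) shows that $\{\nabla f(z_k)\}$ is bounded and that $\nabla f(z_k)-\nabla f(Tz_k)\to0$. Any weakly convergent subsequence of $\{\nabla f(z_k)\}$ then has its limit in $\nabla f(\mathcal F)$. □

Assumption (i) is automatic in finite dimensions. It also holds for $f=\|\cdot\|^2$ on a Hilbert space and for $f=\|\cdot\|^s/s$ on $\ell^s$, $1<s<\infty$. Assumption (ii) is the property of $T^*$ invoked in [6, (38)–(41)]. For firmly nonexpansive mappings, neither is needed.

**Corollary 7.** *Let $f$ be cofinite and satisfy (H). Let $T_1,\dots,T_N:C\to C$ be right Bregman firmly nonexpansive, with $\mathcal F\ne\emptyset$. Then the sequence given by (5) and (6) converges strongly to a point of $\mathcal F$.*

*Proof.* Suppose that $p\in E$ satisfies
$$\langle\nabla f(T_ix)-\nabla f(p),x-T_ix\rangle\ge0\qquad\forall x\in C,\ 1\le i\le N. \tag{12}$$
Then (7) gives $D(x,T_ix)\le D(x,p)-D(T_ix,p)$, so each $T_i$ is strongly nonexpansive at $p$. By (4), every point of $\mathcal F$ satisfies (12).

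We follow the proof of Theorem 4, replacing its single use of (A). In Step 2, pass to a subsequence with $\nabla f(z_k)\rightharpoonup\xi$. The finite, lower semicontinuous, convex function $f^*$ is continuous, so it has a subgradient $p\in E$ at $\xi$. This means that $\xi=\nabla f(p)$.

Since $r(z_k)\to0$, Lemma 1(i) gives $\nabla f(S_iz_k)\rightharpoonup\nabla f(p)$ for each $i$. Taking $S=T_i$ and $y=S_{i-1}z_k$ in (4) and passing to the limit, we get (12).

The rest of Steps 2 and 3 uses $p\in\mathcal F$ only through (2) and (3) at $p$. Hence $x_n\to p$. It follows that $p\in C$ and $D(T_ip,p)\le D(p,p)=0$, so $p\in\mathcal F$. □

Next we show that no weaker assumption on $f$ can replace (i) in Corollary 6.

**Theorem 8.** *Let $f$ satisfy (H), and suppose that $\nabla f$ is not weakly sequentially continuous. Then there is a right Bregman strongly nonexpansive mapping $T:E\to E$, with $\widehat F(T)=F(T)$ a singleton, for which the following holds. For some $u,x_1\in E$ and some integer $m\ge1$, the sequence (5) with $\alpha_n=1/(n+m)$ has no strongly convergent subsequence.*

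*Proof.* There are $p,v\in E$ and a sequence $z_k\rightharpoonup p$ with $\langle\nabla f(z_k)-\nabla f(p),v\rangle\ge2$ for all $k$. Replacing $f$ by $D(\cdot+p,p)$ merely translates the Bregman distance. We may therefore assume that $p=0$, $\nabla f(0)=0$, and $f=D(\cdot,0)$.

By continuity of $\nabla f$, we have $\inf_k\|z_k\|>0$. As $z_k\rightharpoonup0$, each ray from the origin contains $z_k$ for only finitely many $k$. Passing to a subsequence, we may assume that the $z_k$ lie on distinct rays and that $f(z_k)\to c$. By Lemma 1(iii), $c>0$.

Let $R=\sup_k\|z_k\|$, and let $L>0$ bound $\|\nabla f(y)\|$ for $\|y\|\le2R$. By Lemma 1(i), there is $\delta\in(0,1/2)$ such that $\langle\nabla f(y),v\rangle\ge1$ whenever $\|y-z_k\|\le2\delta R$ for some $k$. Put $u=3LRv$. Every such $y$ has norm at most $2R$, and so
$$\langle\nabla f(y),u-y\rangle\ge LR. \tag{13}$$

*The orbit.* For $n\ge2$, write $\sum_{j=1}^{n-1}1/j=k_n+t_n$ with $k_n\in\mathbb N$ and $t_n\in[0,1)$. Define $w_n$ and $y_n$ by
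$$w_n=(1-\delta+\delta t_n)z_{k_n},\qquad w_{n+1}=\frac1n\,u+\Big(1-\frac1n\Big)y_n. \tag{14}$$
The $w_n$ are distinct and bounded away from $0$, and $w_n\rightharpoonup0$. Also $y_n-w_{n+1}\to0$ and $\|w_{n+1}-z_{k_{n+1}}\|\le\delta R$. So (13) applies to $y_n$ for large $n$, and convexity gives
$$f(w_{n+1})\ge f(y_n)+\frac1n\langle\nabla f(y_n),u-y_n\rangle\ge f(y_n)+\frac{LR}{n}. \tag{15}$$

Call $n$ a *jump* if $k_{n+1}\ne k_n$. If $n$ is not a jump, then $\|w_{n+1}-w_n\|\le\delta R/n$, so $f(w_{n+1})\le f(w_n)+\delta LR/n$. Along the jumps, $t_n\to1$ and $t_{n+1}\to0$. There $f(w_n)\to c$, while
$$f(w_{n+1})\le(1-\delta+\delta t_{n+1})f(z_{k_{n+1}})\to(1-\delta)c.$$
Combining these facts with (15), we find $m\ge1$ such that, for all $n>m$,
$$f(w_n)-f(y_n)>0,\qquad\text{and}\qquad f(w_n)-f(y_n)\ge\frac{\delta c}2\ \text{ if $n$ is a jump}. \tag{16}$$

*The mapping.* Put $Tw_n=y_n$ for $n>m$, and $Tx=0$ at all other points. By (14), the sequence $x_n=w_{n+m}$ satisfies (5) with $\alpha_n=1/(n+m)$. It is weakly null and bounded away from $0$, so it has no strongly convergent subsequence.

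Clearly $T0=0$, and (2) holds at $q=0$ by (16). We claim that every sequence $\{b_j\}\subset E$ satisfies
$$f(b_j)-f(Tb_j)\to0\quad\Longrightarrow\quad b_j\rightharpoonup0\ \text{ and }\ b_j-Tb_j\to0. \tag{17}$$
It suffices to treat separately the terms outside and inside $\{w_n:n>m\}$. Outside this set, $Tb_j=0$ and $f(b_j)\to0$, so $b_j\to0$. Inside it, write $b_j=w_{n_j}$. By (16), $n_j\to\infty$ and $n_j$ is eventually not a jump. Thus $b_j\rightharpoonup0$ and
$$b_j-Tb_j=(w_{n_j}-w_{n_j+1})+(w_{n_j+1}-y_{n_j})\to0.$$
This proves (17), which gives (3) at $q=0$ by Lemma 1(iii).

Finally, let $b_j\rightharpoonup b$ and $b_j-Tb_j\to0$. Then $f(b_j)-f(Tb_j)\to0$ by Lemma 1(i), so $b=0$ by (17). Hence $\widehat F(T)=F(T)=\{0\}$. □

*Example 9.* On $\ell^2$, let $f(x)=\frac12\|x\|^2+\sqrt{1+\|x\|^2}$. Its Hessian lies between $I$ and $2I$, so
$$\tfrac12\|x-y\|^2\le D(x,y)\le\|x-y\|^2.$$
Thus $f$ is Legendre, cofinite, and bounded on bounded sets, and both parts of (H) hold even with $B=E$. For the unit vectors $e_k$, we have $e_1+e_k\rightharpoonup e_1$, but
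$$\nabla f(e_1+e_k)\rightharpoonup(1+3^{-1/2})e_1\ne(1+2^{-1/2})e_1=\nabla f(e_1).$$
So Theorem 8 yields a counterexample that satisfies every hypothesis of [6, Theorem 11].

*Example 10.* A counterexample can also be given in closed form. On $L^2(\mathbb R)$, take the cofinite Legendre function $f=\frac14\|\cdot\|^4$. It satisfies (H), because
$$D(x,y)=\tfrac14(\|x\|^2-\|y\|^2)^2+\tfrac12\|y\|^2\|x-y\|^2.$$
Let $p$ and $h_n$ be the characteristic functions of $[-1,0]$ and $[\log n,1+\log n]$, and let $\beta_n=1/(n+13)$. Put
$$x_n=p+h_n,\qquad Tx_n=(1-3\beta_n)p+(1+\beta_n)h_{n+1},\qquad Tx=p\ \text{ elsewhere}.$$
Then (5) holds with $u=4p$ and $\alpha_n=1/(n+14)$. Moreover $x_n\rightharpoonup p$, $x_n-Tx_n\to0$, and
$$D(x_n,p)-D(Tx_n,p)=\beta_n(1-14\beta_n)+5\beta_n^3(4-5\beta_n)>0.$$
As in the last part of the proof of Theorem 8, $T$ is right Bregman strongly nonexpansive with $\widehat F(T)=F(T)=\{p\}$. Yet $\|x_n-p\|=1$ for all $n$.

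*Remark 11.* Example 10 locates the gap in [6]. In it, $\nabla f(x_n)=2x_n\rightharpoonup2p$ and $\nabla f(x_n)-\nabla f(Tx_n)\to0$. Hence $2p\in\widehat F(T^*)$, whereas $F(T^*)=\{p\}$. This contradicts the equality asserted after [6, (32)].

## 4. Applications

### 4.1. Zeros of Maximal Monotone Mappings

The application [6, Theorem 18] remains valid without weak continuity. To define its iteration we need one published fact, which was not used above.

**Lemma 12** (see [1]). *Let $f:E\to\mathbb R$ be a cofinite Legendre function, and let $A:E\to2^{E^*}$ be maximal monotone. Then the conjugate resolvent $R_A=(I+A\circ\nabla f^*)^{-1}$ has domain $E^*$.*

**Theorem 13.** *Let $f:E\to\mathbb R$ be a cofinite Legendre function such that $f^*$ satisfies (H) on $E^*$. Let $A_1,\dots,A_N:E\to2^{E^*}$ be maximal monotone mappings with a common zero, and assume (6). For $w,\xi_1\in E^*$, define*
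$$\xi_{n+1}=\alpha_nw+(1-\alpha_n)R_{A_N}\cdots R_{A_1}\xi_n.$$
*Then $\{\xi_n\}$ converges strongly, and $\{\nabla f^*(\xi_n)\}$ converges strongly to a common zero of the $A_i$.*

*Proof.* If $\eta\in R_{A_i}\xi$ and $\eta'\in R_{A_i}\xi'$, then monotonicity gives
$$\langle(\xi-\eta)-(\xi'-\eta'),\nabla f^*(\eta)-\nabla f^*(\eta')\rangle\ge0.$$
Since $\nabla f^*$ is strictly monotone, the case $\xi=\xi'$ shows that $R_{A_i}$ is single-valued. The inequality is then (4) for $f^*$.

The fixed points of $R_{A_i}$ are the $\xi$ with $0\in A_i\nabla f^*(\xi)$, so $\nabla f$ maps a common zero to a common fixed point. Also $f^*$ is cofinite, because $f^{**}=f$. Now apply Corollary 7 in $E^*$ and use the continuity of $\nabla f^*$. □

### 4.2. Convex Feasibility Problems

Let $K_1,\dots,K_N\subset E$ be closed convex sets with a common point. The normal cone mapping $A_i$ of $K_i$ is maximal monotone, and its zero set is $K_i$. So, for $f$ as in Theorem 13, the sequence $\{\nabla f^*(\xi_n)\}$ converges strongly to a point of $\bigcap_iK_i$. This scheme differs from the one built on right Bregman projections in [6, Theorem 19], about which we make no claim.
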